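\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Absorption times of squared Bessel particles and the largest eigenvalues of a beta-Wishart matrix with fractional degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One formula gives the distribution of the largest eigenvalue of an $m\times m$ beta-Wishart matrix in both the singular and the non-singular case. This paper asks what the formula describes when the number of degrees of freedom $n$ is a non-integer below $m-1$, where no Wishart distribution exists. For all $\beta>0$, $n>0$ and positive definite covariance matrices, we consider $m$ interacting squared Bessel particles, each of which is removed when it reaches zero. Exactly $\min(m,\lceil n\rceil)$ particles are removed. If $n$ is an integer or $n>m-1$, the reciprocals of the removal times are jointly distributed as the non-zero beta-Wishart eigenvalues. For $k\le m$, the joint density of the $k$ largest eigenvalues, continued analytically to $n>0$, is shown to be a probability density if and only if $n>k-1$. A coupling that is monotone in $n$ and in the covariance is obtained. In the real case, the Wishart matrix itself is constructed from the times and directions in which a matrix diffusion loses rank.
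\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

The eigenvalue distributions of a Wishart matrix of order $m$ depend analytically on the number of degrees of freedom $n$. The joint density in the non-singular real case goes back to James~\cite{James}. Dubbs et al.~\cite{Dubbs} and Edelman and Koev~\cite{EK} treated all $\beta>0$, and Drensky et al.~\cite{Drensky} gave further expressions for the largest eigenvalue. The singular real case, where $n<m$ is an integer, was studied by Uhlig~\cite{Uhlig} and Srivastava~\cite{Sri}. Shimizu and Hashiguchi~\cite{SH} used heterogeneous hypergeometric functions to derive the distribution of the largest eigenvalue in the singular case for $\beta=1,2,4$. After its constant is rearranged, their Corollary~5 is the non-singular formula evaluated at a small integer $n$.

That formula is defined for every $n>0$. By the theorem of Gindikin~\cite{Gin}, however, a Wishart distribution with $n>0$ exists only for
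\[
n\in\mathcal G_m=\{1,\dots,m-1\}\cup(m-1,\infty).
\]
R\"osler~\cite{R20} gave an analogue of this theorem for general $\beta$. It is therefore natural to ask whether the formula is still a distribution function in the gaps of $\mathcal G_m$, which random variable it describes there, and how many further eigenvalues can be defined. We have not found these questions in the literature.

Our starting point is that the same hypergeometric function occurs in the theory of diffusions. Consider the particle system
\begin{equation}\label{sde}
dY_i=\sqrt{2Y_i}\,dB_i+\frac{\beta}{2}\biggl(\delta+\sum_{j\ne i}\frac{Y_i+Y_j}{Y_i-Y_j}\biggr)dt,
\qquad \delta=m-n-1+\frac2\beta,
\end{equation}
where $B_1,\dots,B_m$ are independent Brownian motions. For $\beta=1$ it describes the eigenvalues of the Wishart process of Bru~\cite{Bru}. For $m=1$ the hitting time of zero is the reciprocal of a gamma variable; see Getoor~\cite{Getoor} and G\"oing-Jaeschke and Yor~\cite{GY}. For general $m$, the law of the first hitting time was computed by Donati-Martin et al.~\cite{DDMY} for $\beta=1$, $n<2$, and by Demni~\cite{D07,D08} for $\beta=2$, $n<1$ and for $\beta\ge1$, $n\le1/\beta$. Recently, Lenczewska et al.~\cite{LMS} obtained two-sided bounds for its tail for all $\beta>0$ and $n>0$. These results concern the first hitting time only.

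In this paper, we start \eqref{sde} at the eigenvalues of $(\beta/2)\Sigma^{-1}$, where $\Sigma>0$ is the covariance matrix, and delete each particle when it reaches zero. We show that for $n\in\mathcal G_m$ the reciprocals of the successive absorption times form the whole non-zero beta-Wishart spectrum. For other $n>0$ they realize the $\lceil n\rceil$ largest eigenvalues. Section~\ref{sec:2} collects the known results that we use. In Section~\ref{sec:3}, the joint law of the first absorption time and the surviving particles is expressed by a heterogeneous hypergeometric function. In Section~\ref{sec:4}, we prove the representation of the spectrum. In Section~\ref{sec:5}, we prove that for $n>0$ the continued density of the $k$ largest eigenvalues is a probability density exactly when $n>k-1$, whatever the dimension $m\ge k$, and we give a monotone coupling. Section~\ref{sec:6} recovers the eigenvectors as well in the real case. For $n>m-1$ this represents an inverse Wishart matrix as a time integral of projections. A different representation, by Brownian motion on the general linear group, is due to Rider and Valk\'o~\cite{RV}.

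\section{Heterogeneous hypergeometric functions and beta-Wishart densities}\label{sec:2}

Throughout the paper, $\beta>0$ and
\[
\theta=\beta/2,\qquad a=n\theta,\qquad p_d=(d-1)\theta+1,\qquad c=a+p_m .
\]
Let $D_d=\{z\in\mathbb R^d: z_1\ge\dots\ge z_d>0\}$. For a vector $z$ we write $|z|=\prod_i z_i$, $\tr z=\sum_i z_i$ and $\Delta(z)=\prod_{i<j}(z_i-z_j)$. The vector of $d$ ones is $\one_d$, and $y\in D_m$ is the vector of eigenvalues of $\theta\Sigma^{-1}$. We put
\[
\Gamma_d(b)=\prod_{i=1}^d\Gamma\{b-(i-1)\theta\},\qquad
g_d=\prod_{i=1}^d\frac{\Gamma(i\theta)}{\Gamma(\theta)},\qquad
(b)_\kappa=\prod_i\{b-(i-1)\theta\}_{\kappa_i},
\]
where $\kappa$ is a partition of weight $|\kappa|$. Our $\Gamma_d$ contains no power of $\pi$. Empty products equal one, and $D_0$ is a point of mass one.

Let $C_\kappa$ be the Jack polynomials of parameter $2/\beta$, normalized by $\sum_{|\kappa|=j}C_\kappa(z)=(\tr z)^j$. Their coefficients are non-negative. For $x\in\mathbb C^m$ and $z\in\mathbb C^d$ with $d\le m$, the heterogeneous function of \cite{SH} is
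\[
{}_1F_1^{(m,d)}(b;b';x,z)=\sum_{\kappa}\frac{(b)_\kappa}{(b')_\kappa}\frac{C_\kappa(x)C_\kappa(z)}{|\kappa|!\,C_\kappa(\one_m)},
\]
where $\kappa$ has at most $d$ parts. The functions ${}_0F_1^{(m,d)}$ and ${}_0F_0^{(m,d)}$ are defined by omitting Pochhammer symbols, and the superscript $(m,m)$ is shortened to $(m)$. A function with superscript $(m,d)$ equals the one with superscript $(m)$ after $m-d$ zeros are appended to $z$.

The function ${}_0F_0^{(d)}$ is entire, is positive for real arguments, and satisfies
\begin{equation}\label{shift}
{}_0F_0^{(d)}(x,z+t\one_d)=e^{t\tr x}\,{}_0F_0^{(d)}(x,z).
\end{equation}
For $s\in(0,\infty)^d$ and $b>(d-1)\theta$, we have
\begin{equation}\label{laplace}
\int_{D_d}{}_0F_0^{(d)}(-z,s)\,C_\kappa(z)\,|z|^{b-p_d}\Delta(z)^\beta dz
=g_d\,\Gamma_d(b)\,(b)_\kappa\,|s|^{-b}\,C_\kappa(s^{-1}),
\end{equation}
where $s^{-1}$ is taken coordinatewise. These facts are in Brennecken and R\"osler~\cite[Section~2 and Theorem~3.5]{BR}. For $b,b'>(d-1)\theta$, the integral of Kadell~\cite{Kadell} is
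\begin{equation}\label{kadell}
\int_{D_d\cap(0,1)^d}\frac{C_\kappa(z)}{C_\kappa(\one_d)}|z|^{b-p_d}|\one_d-z|^{b'-p_d}\Delta(z)^\beta dz
=g_d\frac{\Gamma_d(b)\Gamma_d(b')}{\Gamma_d(b+b')}\frac{(b)_\kappa}{(b+b')_\kappa}.
\end{equation}

Put $r=\min(m,\lceil n\rceil)$. For $n\in\mathcal G_m$, let $N=m+n-r$ and $\nu=N\theta-p_r$. Then $\{r,N\}=\{m,n\}$ and
\begin{equation}\label{cnu}
c=\nu+2+\beta(r-1).
\end{equation}
The joint density of the $r$ non-zero eigenvalues of $W\sim\mathcal W^\beta_m(n,\Sigma)$ is
\begin{equation}\label{density}
f(\ell)=\frac{|y|^a}{g_r\Gamma_r(N\theta)}\,|\ell|^{\nu}\Delta(\ell)^\beta\,{}_0F_0^{(m,r)}(-y,\ell),\qquad \ell\in D_r .
\end{equation}
For $n>m-1$ this is the ensemble of \cite{Dubbs,EK} in the scaling of \cite{SH}. For an integer $n<m$ it is Theorem~6 of \cite{SH} when $\beta=1,2,4$, and we take it as the definition for other $\beta$.

We also use an elementary change of variables. If $\sigma_i=\ell_i/(1-t\ell_i)$ with $0\le t\ell_i<1$ for $i\in\{1,\dots,d\}$, then $\sigma_i-\sigma_j=(\ell_i-\ell_j)/\{(1-t\ell_i)(1-t\ell_j)\}$, and hence
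\begin{equation}\label{mobius}
|\sigma|^\nu\Delta(\sigma)^\beta d\sigma=\prod_{i=1}^d(1-t\ell_i)^{-\nu-2-\beta(d-1)}\,|\ell|^\nu\Delta(\ell)^\beta d\ell .
\end{equation}

\section{Exact distribution of the first absorption}\label{sec:3}

We consider \eqref{sde} with $Y(0)=y$, allowing for the moment any real parameter $a=n\theta$. A solution is a continuous adapted $D_m$-valued process defined up to
\[
T=\lim_{\varepsilon\downarrow0}\tau_\varepsilon,\qquad \tau_\varepsilon=\inf\{t:|Y(t)|\le\varepsilon\},
\]
such that every quotient in \eqref{sde} is defined for almost all $t$ and is locally integrable on $[0,T)$. Collisions between particles are allowed. The generator is
\[
\mathcal L_a=\Delta(z)^{-\beta}\sum_{i=1}^m\partial_i\bigl\{z_i\Delta(z)^\beta\partial_i\bigr\}-a\sum_{i=1}^m\partial_i .
\]
If $\varphi$ is symmetric, then $z_i\partial_i\varphi-z_j\partial_j\varphi$ vanishes on $z_i=z_j$. Thus $\mathcal L_a$ preserves smooth symmetric functions and symmetric polynomials. The variables $X_i=\sqrt{2Y_i}$ satisfy
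\begin{equation}\label{root}
dX_i=dB_i+b_i(X)dt,\qquad
b_i(x)=\frac{1/2-a}{x_i}+\theta\sum_{j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr).
\end{equation}

For $a\ge0$, define
\begin{equation}\label{u}
u(t,z)=\frac{|y|^a}{g_m\Gamma_m(c)}\,t^{-mc}e^{-(\tr y+\tr z)/t}\,{}_0F_1^{(m)}(c;y/t,z/t).
\end{equation}
With $-a$ in place of $a$, equation \eqref{root} defines the radial Dunkl process of type $B_m$ with positive multiplicities $1/2+a$ and $\theta$. It has a unique global strong solution from every point of the closed Weyl chamber \cite[Theorem~1]{D09}. Its heat kernel is known \cite{BF,R98}. In our variables, the result is that $Y(t)$ has density $|y|^{-a}|z|^a u(t,z)\Delta(z)^\beta$ for the parameter $-a$, and that
\begin{equation}\label{heat}
\partial_tu=\mathcal L_{-a}u .
\end{equation}

The following two lemmas prepare for Theorem~\ref{th:exit}. The first is a comparison of the kind used for singular values by \'Sniady~\cite{Sniady} and Matsuda~\cite{Matsuda}. The second uses the change of measure of \cite{DDMY,D07,D08}; its existence statement also follows from \cite[Theorem~1]{LMS}.

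\begin{lemma}\label{lem:comp}
Let $Y$ and $\widetilde Y$ solve \eqref{sde} with $d\le\widetilde d$ particles and with constants $\delta\le\widetilde\delta$, respectively. Suppose that $Y_i$ and $\widetilde Y_i$ are driven by the same $B_i$ and that $Y_i(0)\le\widetilde Y_i(0)$ for $i\le d$. Then $Y_i(t)\le\widetilde Y_i(t)$ for $i\le d$ until one of the systems reaches zero.
\end{lemma}

\begin{proof}
Let $a$ and $b_i$ be the parameter and the drift in \eqref{root} for the first system. For $i\le d<j$, the term of \eqref{sde} in the second system is positive. Hence the drift of $\widetilde X_i$ is at least $b_i(\widetilde X_1,\dots,\widetilde X_d)$. The difference $e_i=X_i-\widetilde X_i$ is absolutely continuous, and almost everywhere
\[
e_i'\le\frac{(a-1/2)e_i}{X_i\widetilde X_i}
-\theta\sum_{j\le d,\,j\ne i}\bigl\{(Q^-_{ij}-Q^+_{ij})(e_i-e_j)+2Q^+_{ij}e_i\bigr\},
\qquad Q^\pm_{ij}=\frac1{(X_i\pm X_j)(\widetilde X_i\pm\widetilde X_j)} .
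\]
Both $Q^\pm_{ij}$ are symmetric in $i,j$, and $Q^-_{ij}\ge Q^+_{ij}>0$. Multiply by $e_i^+=\max(e_i,0)$, sum over $i$, and use $(e_i^+-e_j^+)(e_i-e_j)\ge0$. This gives
\[
\frac{d}{dt}\sum_i(e_i^+)^2\le\frac{|2a-1|}{X_d\widetilde X_d}\sum_i(e_i^+)^2 .
\]
Gronwall's inequality shows that every $e_i^+$ vanishes.
\end{proof}

\begin{lemma}\label{lem:killed}
Equation \eqref{sde} has a pathwise unique strong solution up to $T$. If $a\le0$, then $T=\infty$ almost surely. If $a>0$, then almost surely $T<\infty$ and $Y(T)=\lim_{t\uparrow T}Y(t)$ exists, and
\begin{equation}\label{killed}
\Pr\{Y(t)\in dz,\ t<T\}=u(t,z)\Delta(z)^\beta dz .
\end{equation}
\end{lemma}

\begin{proof}
Pathwise uniqueness follows from Lemma~\ref{lem:comp}. For any solution, put $R_t=\sum_i\int_0^tY_i^{-1/2}dB_i$ and $\Lambda_t=\langle R\rangle_t=\int_0^t\sum_iY_i^{-1}ds$. Write $R_t=\omega(\Lambda_t)$ with a Brownian motion $\omega$. The interaction terms cancel in It\^o's formula for $\log|Y|$, so that
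\begin{equation}\label{logdet}
\log|Y(t)|=\log|y|+\sqrt2\,\omega(\Lambda_t)-a\Lambda_t .
\end{equation}
If $a\le0$, the right side cannot tend to $-\infty$, and therefore $T=\infty$. Existence in this case was recalled above.

Let $a>0$. The inequality of arithmetic and geometric means gives $d\Lambda_t\ge m|Y(t)|^{-1/m}dt$. Hence
\[
T\le\frac{|y|^{1/m}}m\int_0^\infty\exp\bigl[\{\sqrt2\,\omega(s)-as\}/m\bigr]ds<\infty .
\]
The process $\tr Y(t)-m\theta\delta t$ is a continuous local martingale on $[0,T)$ whose paths are bounded below. It therefore converges, and $Y$ is bounded on $[0,T)$. For each symmetric polynomial $\varphi$, the drift and the diffusion coefficient of $\varphi(Y)$ are then bounded on $[0,T)$, so $\varphi(Y(t))$ converges. Thus $Y(T)$ exists.

Finally, take the global solution with parameter $-a$ under a probability measure $\mathbb Q$. By \eqref{logdet},
\[
M_t=\{|y|/|Y(t)|\}^a=\exp(-\sqrt2aR_t-a^2\Lambda_t)
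\]
is an exponential local martingale, and it is bounded up to $\tau_\varepsilon$. By Girsanov's theorem, weighting by $M_{t\wedge\tau_\varepsilon}$ adds $-2a$ to the drift of each $Y_i$. This gives a weak solution with parameter $a$ up to $\tau_\varepsilon$. By the Yamada--Watanabe theorem, these stopped solutions are strong, unique in law and consistent in $\varepsilon$. For a Borel set $S$, we obtain
\[
\Pr\{Y(t)\in S,\ t<\tau_\varepsilon\}=\E_{\mathbb Q}[M_t;\ Y(t)\in S,\ t<\tau_\varepsilon].
\]
Since $\tau_\varepsilon\to\infty$ under $\mathbb Q$, monotone convergence proves \eqref{killed}.
\end{proof}

\begin{theorem}\label{th:exit}
Let $\beta>0$, $n>0$ and $y\in D_m$. Almost surely, $Y_m$ is the only particle at zero at time $T$. The joint density of $T$ and $(Y_1(T),\dots,Y_{m-1}(T))$ on $(0,\infty)\times D_{m-1}$ is
\begin{equation}\label{K}
K_{m,n}(y;t,z)=\frac{a\,|y|^a}{g_m\Gamma_m(c)}\,t^{-mc}e^{-(\tr y+\tr z)/t}\,
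{}_0F_1^{(m,m-1)}(c;y/t,z/t)\,|z|^\beta\Delta(z)^\beta .
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi$ be a smooth symmetric function on $\mathbb R^m$ with compact support. By It\^o's formula and \eqref{killed},
\[
\E[\varphi(Y(T));\,T\le t]+\int_{D_m}\varphi\,u(t,\cdot)\Delta^\beta dz
=\varphi(y)+\int_0^t\!\!\int_{D_m}(\mathcal L_a\varphi)\,u(s,\cdot)\Delta^\beta dz\,ds .
\]
Differentiating in $t>0$ and using \eqref{heat}, we get
\begin{equation}\label{flux}
\frac d{dt}\E[\varphi(Y(T));\,T\le t]=\int_{D_m}(u\,\mathcal L_a\varphi-\varphi\,\mathcal L_{-a}u)\Delta^\beta dz .
\end{equation}
Because $\sum_i\partial_i\Delta=0$, the integrand is the divergence
\[
\sum_{i=1}^m\partial_i\Bigl[\Delta^\beta\bigl\{z_i(u\,\partial_i\varphi-\varphi\,\partial_iu)-a\,u\varphi\bigr\}\Bigr].
\]
Apply the divergence theorem on $\{z_m>0,\ z_i-z_{i+1}>\varepsilon\text{ for }i<m\}$ and let $\varepsilon\downarrow0$. The faces $z_i-z_{i+1}=\varepsilon$ contribute $O(\varepsilon^\beta)$. The face $z_m=0$ shows that \eqref{flux} equals
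\[
a\int_{D_{m-1}}\varphi(z,0)\,u(t,(z,0))\,|z|^\beta\Delta(z)^\beta dz=\int_{D_{m-1}}\varphi(z,0)K_{m,n}(y;t,z)\,dz .
\]
Such functions $\varphi$ determine finite measures on the closure of $D_m$, and $0<T<\infty$ almost surely. Both assertions follow.
\end{proof}

\begin{corollary}\label{cor:max}
For all $\beta>0$, $n>0$ and $\Sigma>0$, the function
\begin{equation}\label{cdf}
F_n(x)=\frac{\Gamma_m(p_m)}{\Gamma_m(c)}\,|y|^ax^{ma}e^{-x\tr y}\,{}_1F_1^{(m)}(p_m;c;xy,\one_m),\qquad x>0,
\end{equation}
is the distribution function of $1/T$. Its density is
\[
\frac{ma\,\Gamma_m(p_m)}{\Gamma_m(c)}\,|y|^ax^{ma-1}e^{-x\tr y}\,{}_1F_1^{(m,m-1)}(m\theta+1;c;xy,\one_{m-1}).
\]
\end{corollary}

\begin{proof}
Integrate \eqref{killed} and \eqref{K} over $z$ term by term; all terms are non-negative. Use \eqref{laplace} with $s=\one_d/t$ and with $(d,b)=(m,p_m)$ and $(m-1,m\theta+1)$, respectively, and put $x=1/t$. For the constant of the density, note that $g_{m-1}\Gamma_{m-1}(m\theta+1)=m\,g_m\Gamma_m(p_m)$.
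\end{proof}

For an integer $n$ we have $\Gamma_m(p_m)/\Gamma_m(c)=\Gamma_n(p_n)/\Gamma_n(c)$, so \eqref{cdf} is the formula of \cite[Corollary~5]{SH}. We also obtain $\Pr(T>t)\sim\Gamma_m(p_m)\Gamma_m(c)^{-1}|y|^at^{-ma}$ as $t\to\infty$. This supplies the constant for the order of decay found in \cite[Theorem~3]{LMS}.

\section{Eigenvalues of a beta-Wishart matrix as reciprocal absorption times}\label{sec:4}

Let $n>0$. At time $T_1=T$ we delete the particle at zero, and the other particles continue according to \eqref{sde} with the same constant $\delta$. We repeat this whenever a particle reaches zero. Let $T_j$ be the time of the $j$th deletion, with $T_j=\infty$ if there is none, and put
\[
L_j=1/T_j,\qquad j\in\{1,\dots,m\}.
\]
Since $\delta$ depends only on $m-n$, each deletion replaces $(m,n)$ by $(m-1,n-1)$. The next lemma connects two successive stages.

\begin{lemma}\label{lem:step}
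Let $n>0$, $t>0$ and $\sigma\in[0,\infty)^{m-1}$. Put $\ell_1=1/t$ and $\ell_{i+1}=\sigma_i/(1+t\sigma_i)$ for $i<m$. Then
\[
\int_{D_{m-1}}K_{m,n}(y;t,z)\,|z|^{a-\theta}\,{}_0F_0^{(m-1)}(-z,\sigma)\,dz
=\frac{\Gamma(\theta)\,|y|^a}{\Gamma(m\theta)\Gamma(n\theta)}\,t^{-c}\prod_{i=2}^m(1-t\ell_i)^c\;{}_0F_0^{(m)}(-y,\ell).
\]
\end{lemma}

\begin{proof}
Put $s=\sigma+\one_{m-1}/t$. By \eqref{shift}, $e^{-\tr z/t}{}_0F_0^{(m-1)}(-z,\sigma)={}_0F_0^{(m-1)}(-z,s)$. The total power of $|z|$ is $a+\theta=c-p_{m-1}$. Expand ${}_0F_1^{(m,m-1)}$ and integrate its non-negative terms by \eqref{laplace} with $d=m-1$ and $b=c$. The resulting factor $(c)_\kappa$ cancels the one in the denominator, and the integral becomes
\[
\frac{a\,g_{m-1}\Gamma_{m-1}(c)}{g_m\Gamma_m(c)}\,|y|^a\,t^{-mc}|s|^{-c}\,e^{-\tr y/t}\,{}_0F_0^{(m,m-1)}(y,t^{-2}s^{-1}).
\]
Since $\Gamma_m(c)=\Gamma_{m-1}(c)\Gamma(a+1)$, the constant is $\Gamma(\theta)/\{\Gamma(m\theta)\Gamma(n\theta)\}$. Moreover, $1/s_i=t(1-t\ell_{i+1})$, which gives the stated powers. It also shows that $t^{-2}s^{-1}$, with one zero added, is the vector $\ell_1\one_m-\ell$. By \eqref{shift}, the last two factors combine into ${}_0F_0^{(m)}(-y,\ell)$.
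\end{proof}

\begin{theorem}\label{th:main}
Let $\beta>0$, $n>0$ and $\Sigma>0$. Almost surely, exactly $r=\min(m,\lceil n\rceil)$ particles are deleted. If $n\in\mathcal G_m$, then $(L_1,\dots,L_r)$ has the density \eqref{density} of the non-zero eigenvalues of $W\sim\mathcal W_m^\beta(n,\Sigma)$.
\end{theorem}

\begin{proof}
After $j<m$ deletions the parameters are $(m-j,n-j)$. By Lemma~\ref{lem:killed} and Theorem~\ref{th:exit}, one more particle is deleted if and only if $n-j>0$. This proves the first assertion.

For the second, we use induction on $r$. Put $\sigma_i=1/(T_{i+1}-T_1)$ for $i<m$. Then $\sigma_i=0$ for $i\ge r$, and $L_{i+1}=\sigma_i/(1+T_1\sigma_i)$. A deletion lowers $r$ and $N$ by one and leaves $\nu$ unchanged. Hence, given $T_1=t$ and the positions $z$ of the survivors, the density of $\sigma'=(\sigma_1,\dots,\sigma_{r-1})$ is
\[
\frac{|z|^{a-\theta}}{g_{r-1}\Gamma_{r-1}\{(N-1)\theta\}}\,|\sigma'|^\nu\Delta(\sigma')^\beta\,{}_0F_0^{(m-1)}(-z,\sigma).
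\]
For $r\ge2$ this is the induction hypothesis. For $r=1$ we have $m=1$ or $n=1$, the expression equals one, and no hypothesis is needed. Since $\{r,N\}=\{m,n\}$,
\[
g_r\Gamma_r(N\theta)=\frac{\Gamma(m\theta)\Gamma(n\theta)}{\Gamma(\theta)}\,g_{r-1}\Gamma_{r-1}\{(N-1)\theta\}.
\]
By Theorem~\ref{th:exit} and Lemma~\ref{lem:step}, the joint law of $(T_1,\sigma')$ is therefore
\[
\frac{|y|^a}{g_r\Gamma_r(N\theta)}\,{}_0F_0^{(m,r)}(-y,\ell)\;t^{-c}\prod_{i=2}^r(1-t\ell_i)^c\,|\sigma'|^\nu\Delta(\sigma')^\beta\,d\sigma'\,dt .
\]
Apply \eqref{mobius} with $d=r-1$, and then put $t=1/\ell_1$. By \eqref{cnu}, each factor $1-t\ell_i$ is left with the exponent $\beta$, and
\[
\ell_1^{c-2}\prod_{i=2}^r(1-\ell_i/\ell_1)^\beta=\ell_1^\nu\prod_{i=2}^r(\ell_1-\ell_i)^\beta .
\]
This gives \eqref{density}.
\end{proof}

\section{Fractional degrees of freedom}\label{sec:5}

For $n>m-1$ and $1\le k\le m$, let $f_k(\ell;n)$ be the joint density of the $k$ largest eigenvalues on $\ell_1>\dots>\ell_k>0$. It is the integral of \eqref{density} over the other $q=m-k$ eigenvalues. We first continue it in $n$. For $v=(v_1,\dots,v_q)$, put
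\[
H(\ell;v)={}_0F_0^{(m)}\bigl(-y,(\ell,v)\bigr)\prod_{i<k}\prod_{j=1}^q(\ell_i-v_j)^\beta
=\sum_\kappa\eta_\kappa(\ell)\frac{C_\kappa(v)}{C_\kappa(\one_q)} .
\]
This function is symmetric and holomorphic in the polydisc $|v_j|<\ell_{k-1}$, where $\ell_0=\infty$. Its Taylor expansion defines the coefficients $\eta_\kappa$ for partitions with at most $q$ parts.

\begin{lemma}\label{lem:entire}
Let $s=a-k\theta$ and $w=\beta+p_q$. For $n>m-1$,
\begin{equation}\label{fk}
f_k(\ell;n)=\frac{g_q\Gamma_q(w)}{g_m\Gamma_k(a)}\,|y|^a\Delta(\ell)^\beta\,\ell_k^{(q+1)(n-k+1)\theta-1}\prod_{i<k}\ell_i^{a-p_m}
\sum_\kappa\frac{(s)_\kappa\,\eta_\kappa(\ell)\,\ell_k^{|\kappa|}}{\Gamma_q(s+w)(s+w)_\kappa}.
\end{equation}
The series converges locally uniformly for $n\in\mathbb C$ and $\ell_1>\dots>\ell_k\ge0$. In particular, $f_k(\ell;n)$ extends to an entire function of $n$.
\end{lemma}

\begin{proof}
For $q=0$ this is \eqref{density}, so let $q\ge1$. The monic Jack polynomials $P_\kappa$ are orthogonal on the unit torus with weight $\prod_{i<j}|v_i-v_j|^\beta$. By \cite[Section~VI.10]{Mac}, their squared norms are a constant times
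\[
\prod_{i<j}\frac{\Gamma(\xi_{ij}+\theta)\Gamma(\xi_{ij}-\theta+1)}{\Gamma(\xi_{ij})\Gamma(\xi_{ij}+1)},\qquad \xi_{ij}=\kappa_i-\kappa_j+(j-i)\theta,
\]
and so are bounded away from zero. The values $P_\kappa(\one_q)$ grow at most polynomially \cite[Lemma~3.2]{BR}. By the Cauchy--Schwarz inequality, there is a constant $J$ such that, for $0<\rho<\ell_{k-1}$,
\[
|\eta_\kappa(\ell)|\le J(1+|\kappa|)^J\rho^{-|\kappa|}\max_{|v_1|=\dots=|v_q|=\rho}|H(\ell;v)| .
\]
We may choose $\rho>\ell_k$. The coefficient $(s)_\kappa/\{\Gamma_q(s+w)(s+w)_\kappa\}$ is the product over $i\le q$ of $(\alpha)_j/\Gamma(\alpha+w+j)$, with $\alpha=s-(i-1)\theta$ and $j=\kappa_i$. Each such factor is entire in $\alpha$. By Stirling's formula it is bounded in $j$, locally uniformly in $\alpha$. This proves the convergence.

For $n>m-1$, substitute $v=\ell_kz$ in the integral defining $f_k$. The part depending on $z$ is
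\[
|z|^{s-p_q}|\one_q-z|^{w-p_q}\Delta(z)^\beta H(\ell;\ell_kz),
\]
and the power of $\ell_k$ in front is $(q+1)(a-p_m)+q+\theta q(q+1)=(q+1)(n-k+1)\theta-1$. The expansion of $H$ converges uniformly on the region of integration. Integrating it by \eqref{kadell} and using $\Gamma_m(a)=\Gamma_k(a)\Gamma_q(s)$, we obtain \eqref{fk}.
\end{proof}

\begin{theorem}\label{th:gindikin}
Let $\beta>0$, $\Sigma>0$, $1\le k\le m$ and $n>0$. Then $f_k(\,\cdot\,;n)$ is a probability density if and only if $n>k-1$. More precisely, the following statements hold.
\begin{enumerate}
\item[(i)] If $n>k-1$, then $f_k(\,\cdot\,;n)$ is the joint density of $(L_1,\dots,L_k)$.
\item[(ii)] If $n\le k-1$, then $f_k(\,\cdot\,;n)$ vanishes identically when $1/\Gamma_k(a)=0$, and is not absolutely integrable otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\varphi$ be continuous with compact support in $\{\ell_1>\dots>\ell_k>0\}$. For real $n>k-1$, Theorem~\ref{th:exit} shows that $\E\varphi(L_1,\dots,L_k)$ equals
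\[
G(n)=\int\varphi\Bigl(\frac1{t_1},\dots,\frac1{t_1+\dots+t_k}\Bigr)\prod_{j=1}^kK_{m-j+1,\,n-j+1}(z^{(j-1)};t_j,z^{(j)})\,dt_j\,dz^{(j)},
\]
where $z^{(0)}=y$, $t_j>0$ and $z^{(j)}\in D_{m-j}$. The integrand is holomorphic for $\operatorname{Re}n>k-1$. If $\operatorname{Re}n>0$, then $|(c)_\kappa|\ge(\operatorname{Re}c)_\kappa>0$, and \eqref{K} gives
\[
|K_{m,n}(y;t,z)|\le\frac{|a|\,\Gamma_m(\operatorname{Re}c)}{\operatorname{Re}a\;|\Gamma_m(c)|}\,K_{m,\operatorname{Re}n}(y;t,z).
\]
The kernel on the right has mass one for every $y$. Applying this bound to each factor, we see that the integral of the absolute value of the integrand is locally bounded in $n$. The mean value inequality on discs then gives an integrable majorant near each $n$, so $G$ is holomorphic for $\operatorname{Re}n>k-1$.

By Lemma~\ref{lem:entire}, $\int\varphi(\ell)f_k(\ell;n)d\ell$ is entire. By Theorem~\ref{th:main}, it equals $G(n)$ for real $n>m-1$. The identity theorem extends the equality to all $n>k-1$, which proves (i).

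(ii) Here $k\ge2$. If $1/\Gamma_k(a)=0$, then \eqref{fk} vanishes. Suppose that $1/\Gamma_k(a)\ne0$. We claim that
\[
\Gamma_q(s+w)=\prod_{j=k-1-q}^{k-2}\Gamma(a-j\theta+1)
\]
is finite. The factors with $j\le0$ have positive arguments. A pole of a factor with $1\le j\le k-2$ would also be a pole of $\Gamma(a-j\theta)$, and hence of $\Gamma_k(a)$. This proves the claim.

Fix $\ell_1,\dots,\ell_{k-1}$ and let $\ell_k\downarrow0$. The series in \eqref{fk} tends to $H((\ell_1,\dots,\ell_{k-1},0);0)/\Gamma_q(s+w)$, which is non-zero because ${}_0F_0^{(m)}>0$. The exponent of $\ell_k$ in \eqref{fk} is at most $-1$. Thus $\int|f_k|\,d\ell_k=\infty$ for every choice of $\ell_1>\dots>\ell_{k-1}>0$.
\end{proof}

The use of non-integrability in (ii) follows the approach of Sokal~\cite{Sokal} to Gindikin's theorem. For $k=m$, Theorem~\ref{th:gindikin} reduces to the classical condition $n>m-1$. For smaller $k$ the dimension plays no role. For example, let $\beta=1$, $n=3/2$ and $m\ge3$. There is no Wishart distribution with these parameters, but $f_1$ and $f_2$ are probability densities for every $\Sigma$, while $f_3$ is not integrable.

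The next theorem shows that the fractional laws interpolate monotonically between the singular Wishart laws.

\begin{theorem}\label{th:mono}
Let $\beta>0$ and $n\ge\widetilde n>0$. Let $\Sigma$ and $\widetilde\Sigma$ be positive definite of order $m$, and suppose that each ordered eigenvalue of $\Sigma$ is at least the corresponding eigenvalue of $\widetilde\Sigma$. If the two particle systems are driven by the same Brownian motions, then almost surely $L_j\ge\widetilde L_j$ for all $j\in\{1,\dots,m\}$.
\end{theorem}

\begin{proof}
We have $y_i\le\widetilde y_i$ and $\delta\le\widetilde\delta$. Give deleted particles the value zero. Suppose that $Y_i\le\widetilde Y_i$ for all $i$ at time zero or at a deletion time of either system. Then the first system has no more surviving particles than the second. Lemma~\ref{lem:comp} and continuity preserve the inequalities up to and including the next deletion time. There are at most $2m$ deletions, so the inequalities hold at all times. Since $T_j$ is the lifetime of the particle with index $m+1-j$, we get $T_j\le\widetilde T_j$.
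\end{proof}

\begin{corollary}
For every $\beta>0$ and $x>0$, the function $F_n(x)$ in \eqref{cdf} is non-increasing in $n\in(0,\infty)$ and in each eigenvalue of $\Sigma$.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:max} with the case $j=1$ of Theorem~\ref{th:mono}.
\end{proof}

\section{Construction of a real Wishart matrix}\label{sec:6}

In this section, $\beta=1$, so that $\delta=m+1-n$ and $c=(m+n+1)/2$. For a matrix, $|\cdot|$ is the determinant and $\etr(\cdot)=\exp\tr(\cdot)$. Let $B$ be an $m\times m$ Brownian matrix, let $n>0$, and consider
\begin{equation}\label{matrix}
dZ=Z^{1/2}dB+dB^\top Z^{1/2}+\delta I\,dt,\qquad Z(0)=\Sigma^{-1},
\end{equation}
up to the exit time $T_1$ from the positive definite cone.

Inside the cone this diffusion is smooth and elliptic. Thus, for fixed $t>0$, the eigenvalues of $Z(t)$ are almost surely distinct on $\{t<T_1\}$. From such a point, the eigenvalues of $Z/2$ solve \eqref{sde} up to $T_1$ \cite{Bru,GM}. By the Markov property, Lemma~\ref{lem:killed} and Theorem~\ref{th:exit}, the time $T_1$ is finite, $Z$ is bounded on $[0,T_1)$, and exactly one eigenvalue tends to zero. The coefficients of \eqref{matrix} are then bounded, so $Z(T_1)$ exists and has rank $m-1$.

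Let $h_1$ be a unit vector in the kernel of $Z(T_1)$. We continue with \eqref{matrix} on the subspace $h_1^\perp$, keeping the same $\delta$, and repeat. This produces times $T_1<\dots<T_r$ and orthonormal vectors $h_1,\dots,h_r$.

\begin{theorem}\label{th:matrix}
Let $\beta=1$, $\Sigma>0$ and $n\in\mathcal G_m$. Then
\[
\sum_{j=1}^r\frac{h_jh_j^\top}{T_j}\sim\mathcal W_m(n,\Sigma).
\]
\end{theorem}

\begin{proof}
We use induction on $r$. Let $A\sim\mathcal W_m(n,I)$. For $Z>0$ and $t\ge0$, put $W_Z=Z^{-1/2}AZ^{-1/2}$ and $\Phi_t(W)=W(I+tW)^{-1}$. For a continuous function $\varphi$ with compact support, define the bounded function
\[
U(t,Z)=\E\,\varphi(\Phi_t(W_Z)).
\]

We first show that $U(t,Z(t))$ is a local martingale on $[0,T_1)$. The law of $W_Z$ is $|Z|^{n/2}\etr(-ZW/2)\,\mu(dW)$ \cite{Muirhead,Uhlig}. Here $\mu$ is an orthogonally invariant measure on positive semi-definite matrices of rank $r$, it does not depend on $Z$, and its eigenvalue part is proportional to $|\ell|^\nu\Delta(\ell)d\ell$. By \eqref{mobius} with $d=r$ and \eqref{cnu}, the $\mu$-density of $\Phi_t(W_Z)$ is
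\[
\psi(t,Z;W)=|Z|^{n/2}\,|I-tW|^{-c}\etr(-ZV/2),\qquad V=W(I-tW)^{-1},
\]
if $tW<I$, and is zero otherwise. The exponential factor vanishes to infinite order as the largest eigenvalue of $tW$ increases to one. Hence $\psi$ is smooth in $(t,Z)$, with derivatives locally bounded in $(t,Z,W)$.

Let $\mathcal A$ be the generator of \eqref{matrix}. It\^o's formula gives $\mathcal A\log|Z|=(\delta-m-1)\tr Z^{-1}=-n\tr Z^{-1}$, and $\mathcal Ae^F=e^F[\mathcal AF+2\tr\{Z(\nabla F)^2\}]$ for smooth $F$. Since $\nabla\log\psi=(nZ^{-1}-V)/2$, we find
\[
\frac{\mathcal A\psi}\psi=-\frac{n^2}2\tr Z^{-1}-\frac\delta2\tr V+\frac12\tr\{Z(nZ^{-1}-V)^2\}
=-c\tr V+\frac12\tr(ZV^2).
\]
As $\partial_tV=V^2$, the right side equals $-\partial_t\psi/\psi$. Thus $(\partial_t+\mathcal A)U=0$. Since $U$ is bounded,
\begin{equation}\label{stop}
U(0,\Sigma^{-1})=\E\lim_{t\uparrow T_1}U(t,Z(t)).
\end{equation}

To find the limit, write
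\[
t\,\Phi_t(W_Z)=I-Z^{1/2}(Z+tA)^{-1}Z^{1/2}.
\]
Consider a point with $t>0$ and $Z=\operatorname{diag}(Z',0)$, $Z'>0$, in some orthonormal basis. Almost surely $A_{mm}>0$, so $Z+tA$ is invertible and the right side is continuous at this point. The upper left block of $(Z+tA)^{-1}$ is $(Z'+tA')^{-1}$, where $A'$ is the Schur complement of $A_{mm}$ in $A$.

The matrix $A'$ has the law $\mathcal W_{m-1}(n-1,I)$, understood as zero for $n=1$. For $n>m-1$ this is the usual factorization of the Wishart density \cite[Theorem~3.2.10]{Muirhead}. For an integer $n$, write $A=GG^\top$ with a Gaussian matrix $G$; then $A'$ is the Gram matrix of the first $m-1$ rows of $G$ after projection orthogonal to the last row. By bounded convergence, the limit of $U$ at the point considered is
\[
\E\,\varphi\bigl(\operatorname{diag}\{\Phi_t(W'),1/t\}\bigr),\qquad W'\sim\mathcal W_{m-1}(n-1,Z'^{-1}).
\]

Take $t=T_1$, and let $Z'$ be the restriction of $Z(T_1)$ to $h_1^\perp$. Given the process up to $T_1$, the matrix $\sum_{j=2}^r(T_j-T_1)^{-1}h_jh_j^\top$ has the law of $W'$. This is trivial for $r=1$ and is the induction hypothesis otherwise. Its image under $\Phi_{T_1}$ is $\sum_{j=2}^rT_j^{-1}h_jh_j^\top$. Therefore \eqref{stop} reads
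\[
\E\,\varphi(\Sigma^{1/2}A\Sigma^{1/2})=\E\,\varphi\Bigl(\sum_{j=1}^rT_j^{-1}h_jh_j^\top\Bigr),
\]
which proves the theorem.
\end{proof}

\begin{corollary}
Let $\beta=1$ and $n>m-1$, and let $\Pi(t)$ be the orthogonal projection onto the range of $Z(t)$. Then $\int_0^\infty\Pi(t)\,dt$ is distributed as $W^{-1}$, where $W\sim\mathcal W_m(n,\Sigma)$.
\end{corollary}

\begin{proof}
Here $r=m$ and $\Pi(t)=\sum_{j:\,T_j>t}h_jh_j^\top$. The integral is $\sum_jT_jh_jh_j^\top$, which is the inverse of the matrix in Theorem~\ref{th:matrix}.
\end{proof}

\section{Conclusion}

In this study, the non-zero eigenvalues of singular and non-singular beta-Wishart matrices were identified with the reciprocal absorption times of one particle system. The system is defined for every $n>0$. For a non-integer $n<m-1$ it realizes the analytically continued joint law of the $\lceil n\rceil$ largest eigenvalues, and the continued density of any larger number of eigenvalues is not a probability density. In particular, the largest eigenvalue formula of \cite{SH} is a distribution function for all $\beta>0$ and $n>0$, and it is monotone in $n$. The construction of the eigenvectors was carried out only in the real case and for $n\in\mathcal G_m$. We have not determined the law of the vectors $h_j$ for other $n$, or whether the singular $F$-matrix has a similar representation.

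\end{document}
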